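\documentclass[10pt,journal,final]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\algorithmicrequire}{\textbf{Input: }}
\renewcommand{\algorithmicensure}{\textbf{Output: }}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathcal E}
\newcommand{\nH}{\mathcal H}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\rdet}{r_{\mathrm{det}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{Network Resilience Against Structured Perturbations
  of Partially Known Polarity}
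\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper studies how much energy a partially informed adversary
  needs to destabilize a linear network. The adversary closes a feedback
  loop with a prescribed sparsity pattern, bounded Frobenius norm, no
  entry-wise limits, and a common delay of its choice. It knows the
  model, but has only $b$ bits of information, of any form, about the
  uniformly random signs of the inputs it drives and the outputs it
  reads. For every stable network with $n$ states, every pattern, and
  every $b\geq\max\{4,\ln n\}$, we show that one of two elementary attacks
  is optimal up to a universal constant factor. The first learns the
  signs of at most $b/2$ inputs and $b/2$ outputs and uses only those. The
  second ignores the information and spreads the energy evenly over a set
  of links selected by a determinant. For smaller $b$, an additional
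  factor appears that is at most logarithmic in $n$ and cannot be avoided.
  Without delay, our lower bound on the energy holds for every network and
  remains tight for positive networks. We also give a polynomial
  algorithm that finds the second attack up to a constant factor.
\end{abstract}

\section{Introduction}

The structured stability radius measures the resilience of a network by
the least energy of a destabilizing perturbation. It implicitly credits
the adversary with complete knowledge of the system. This matters in a
large network, where a worst-case perturbation may consist of many small
entries that are harmful only because all their signs are right. An
adversary that cannot align them may need far more energy. This raises
the question of what a limited amount of knowledge is worth in a given
network. The difficulty is that knowledge can take any form. The
adversary might learn a few parameters exactly, or learn aggregate and
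noisy statistics of all of them. We answer the question when the
unknown parameters are the signs of the adversary's inputs and outputs.

\subsubsection*{Literature review}
For a full perturbation block and the spectral norm, the complex and real
stability radii are given by the formulas in~\cite{HP,Qiu}. For
sparsity patterns and the Frobenius norm, locally optimal perturbations
are characterized and computed in~\cite{KP,LMC,GLS}.
See~\cite{ZXZ} for complexity questions and~\cite{NP} for a recent
survey. Our starting point is the work of Liu, Mart\'inez, and
Cort\'es~\cite{LMC}. They observe numerically that worst-case
perturbations can be much sparser than the allowed pattern, and that
random perturbations can fall far short of the worst case. They leave
open the study of adversaries with partial knowledge.

Model knowledge is one of the adversary's resources in the framework
of~\cite{TSSJ}, and secret transformations of sensor signals are
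proposed as a defense in~\cite{MZPP}. These works mainly concern the
detectability of injected signals. Probabilistic robustness~\cite{TCD}
and structured stochastic uncertainty~\cite{BF} treat random
perturbations, but not an adversary that correlates its choice with the
unknown parameters. Sparse attacks are studied
in~\cite{YM,KD,KT}, where sparsity is imposed or promoted by the choice of
norm. Here the budget is the Frobenius norm, and sparsity emerges from the
limit on information. We are not aware of an earlier characterization,
valid network by network, of destabilizing energy as a function of
information.

Our proofs borrow several ideas. Controlling a random spectral radius
through the second moment of the characteristic polynomial and through
traces is the method of~\cite{BCG}. The comparison of a low-degree
polynomial with its values at sparse points is in the spirit
of~\cite{DLP}, and we carry it out with the Fourier argument
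of~\cite{Visser}. The use of cycle products to bound the distance to
singularity is due to Rump~\cite{Rump}.

\subsubsection*{Statement of contributions}
We consider a stable linear network with $n$ states and an adversary with
at most $b$ bits of mutual information about the signs, or
\emph{polarities}, of its inputs and outputs. The perturbation obeys a
sparsity pattern, has no saturation constraints, and may act with a
common delay. Let $R(b)$ be the least energy that destabilizes the
network with probability at least $1/8$. Let $r_k$ be the energy needed
by a fully informed adversary that uses at most $k$ inputs and $k$ outputs.
Let $\rdet$ be the energy of an explicit attack that works for all
polarities.

Our first contribution is a tail bound for the loop gain of an arbitrary
perturbation under random polarities. It is uniform in frequency and
depends on the network only through $\min\{\rdet,r_k\}$ and $\ln n$.
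Our second and main contribution is the characterization
\[
  R(b)\asymp\min\{\rdet,\;r_{\lfloor b/2\rfloor}\},
  \qquad b\geq\max\{4,\ln n\},
\]
with constants independent of the network, the pattern, and~$b$. Hence no
way of gathering $b$ bits is substantially better than reading $b$
polarities. For positive networks, the same characterization holds for
constant real perturbations without delay, the class used in~\cite{LMC}.
Our final contribution is a polynomial algorithm that estimates $\rdet$
within a constant factor, and thereby $R(b)$ within a factor
$O(1+b+\ln n)$ for every $b\geq0$. The constants are explicit but large,
and we have not tried to optimize them.

\section{Preliminaries}\label{sec:prelim}

We collect here our notation and the classical results that we use.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert_F$ for the
Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The submatrix
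of $M$ with rows $I$ and columns $J$ is $M_{I,J}$, and $M_S:=M_{S,S}$.
Sums over eigenvalues count algebraic multiplicity. For a random
variable $f$, let $\Vert f\Vert_p:=(\Ex|f|^p)^{1/p}$. \emph{Random signs}
are independent and uniform on $\{-1,1\}$. We write $u\asymp v$ if each
of $u,v$ is at most a universal constant times the other, and we set
$1/0:=\infty$.

\subsubsection*{Stability under delayed feedback}
Throughout, $A\in\R^{n\times n}$ is Hurwitz, $B\in\R^{n\times m_1}$, and
$C\in\R^{m_2\times n}$. Let $\chi(s):=\det(sI-A)$ and
$G(s):=C(sI-A)^{-1}B$. For $\Delta\in\R^{m_1\times m_2}$ and $z\in\C$,
\begin{equation}\label{eq:charpoly}
  \det(sI-A-zB\Delta C)=\chi(s)\det(I-z\Delta G(s)).
\end{equation}
For $\tau\geq0$, we say that $(\Delta,\tau)$ is \emph{destabilizing} if
\[
  \dot x(t)=Ax(t)+B\Delta Cx(t-\tau)
\]
is not exponentially stable, that is, if~\eqref{eq:charpoly} with
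$z=\e^{-s\tau}$ has a zero with $\re s\geq0$. The \emph{loop gain} of
$\Delta$ is
\[
  g(\Delta):=\max_{\omega\in\R}\rho(\Delta G(\ii\omega)).
\]
The next fact is classical, cf.~\cite{CL}. The Appendix includes a proof.

\begin{lem}[Loop gain and delay]\label{lem:delay}
  If $g(\Delta)<1$, then $(\Delta,\tau)$ is not destabilizing for any
  $\tau\geq0$. If $g(\Delta)>1$, then $(\Delta,\tau)$ is destabilizing
  for all sufficiently large $\tau$.
\end{lem}

\subsubsection*{Three classical inequalities}
We rely on hypercontractivity, Tur\'an's second main theorem on power
sums, and Bernstein's inequality for rational functions.

\begin{lem}[{\cite[Theorem 9.21]{OD}}]\label{lem:hyper}
  If $f$ is a polynomial of degree at most $d$ in random signs and
  $p\geq2$, then $\Vert f\Vert_p\leq(p-1)^{d/2}\Vert f\Vert_2$.
\end{lem}

This covers complex coefficients because
$\Vert f\Vert_p^2\leq\Vert\re f\Vert_p^2+\Vert\operatorname{Im}f\Vert_p^2$.

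\begin{lem}[{\cite[Chapter 5]{Mont}}]\label{lem:turan}
  For any $z_1,\dots,z_N\in\C$, there is an integer $d\in(N,2N]$ with
  $|\sum_iz_i^d|\geq(16\e)^{-N}\max_i|z_i|^d$.
\end{lem}

\begin{lem}[\cite{BE}]\label{lem:bernstein}
  Let $f(s)=P(s)/\prod_{l=1}^N(s-\lambda_l)$, where $P$ is a complex
  polynomial of degree at most $N$ and all $\re\lambda_l<0$. Then, for
  every $\omega\in\R$,
  \[
    |f'(\ii\omega)|\leq
    \sum_{l=1}^N\frac{2|\re\lambda_l|}{|\ii\omega-\lambda_l|^2}\,
    \sup_{\omega'\in\R}|f(\ii\omega')|.
  \]
\end{lem}

\section{Problem statement}\label{sec:problem}

Consider the stable network $\dot x=Ax$. An adversary reads the outputs
$Cx$ and drives the inputs given by the columns of $B$. It may connect
output $j$ to input $i$ only if the \emph{link} $(i,j)$ belongs to a given
nonempty set $\E$, with $m:=|\E|$. The allowed perturbations are
\[
  \nH:=\{\Delta\in\R^{m_1\times m_2}:\Delta_{ij}=0
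  \text{ for }(i,j)\notin\E\},
\]
and the \emph{energy} of $\Delta$ is $\Vert\Delta\Vert_F$. For $B=C=I$, this
is the perturbation class of~\cite{LMC} without saturation constraints.

The adversary knows $A$, $B$, $C$, and $\E$. However, the inputs and
outputs carry polarities $\xi\in\{-1,1\}^{m_1}$ and
$\eta\in\{-1,1\}^{m_2}$, which are random signs drawn once and then held
fixed. With $\sigma:=(\xi,\eta)$, the choice $\Delta$ acts on the network
as
\[
  \Delta^\sigma:=\diag(\xi)\,\Delta\diag(\eta).
\]
A \emph{$b$-bit strategy of energy $\epsilon$} consists of an observation
$Y$ and a choice $\Delta(Y)\in\nH$, $\tau(Y)\geq0$, with
$\Vert\Delta(Y)\Vert_F\leq\epsilon$. The observation is any random
variable whose mutual information with $\sigma$ is at most $b$ bits. It
may include private randomness, noisy measurements, or the transcript of
adaptive probing. The strategy \emph{succeeds} when
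$(\Delta(Y)^\sigma,\tau(Y))$ is destabilizing.

\begin{rem}[Instances of the model]\label{rem:instances}
  With $B=C=I$, every node has an actuator polarity and a sensor
  polarity. If $B$ and $C$ select disjoint sets of nodes, ignorance of
  $\sigma$ amounts to knowing the network matrix only up to the
  similarity $A\mapsto DAD$, with $D$ a diagonal matrix of random signs.
  To give each vulnerable edge its own polarity, use one column of $B$
  and one row of $C$ per edge, and let $\E$ be diagonal.
\end{rem}

We seek to answer the following questions:
\begin{enumerate}
\item How likely is a perturbation chosen without knowledge of the
  polarities to destabilize the network?
\item How much energy does an adversary with $b$ bits need?
\item Which links must be protected against this adversary?
\end{enumerate}
By Lemma~\ref{lem:delay}, question 1) concerns the tail of
$g(\Delta^\sigma)$. For question 2), let $R(b)$ be the infimum of the
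energies of $b$-bit strategies that succeed with probability at least
$1/8$. Let $R^0(b)\geq R(b)$ be the same quantity with $\tau\equiv0$.
Question 3) asks which subsets of $\E$ determine $R(b)$.

One exponent appears throughout. We set $\gamma:=1/2$ if $\E$, viewed as
a bipartite graph between inputs and outputs, is a forest, and
$\gamma:=1$ otherwise. Diagonal patterns and patterns with a single input
are forests.

\section{Network stability against perturbations: unknown
  polarities}\label{sec:tail}

In this section we address question 1). We first describe two elementary
attacks, and then show that their energies control the loop gain of
every other perturbation.

\subsection{Two elementary attacks}

The first attack is sparse and fully informed. Let $\nH_k$ be the set of
matrices in $\nH$ with at most $k$ nonzero rows and at most $k$ nonzero
columns. Define
\[
  \mu_k:=\max\{g(\Delta):\Delta\in\nH_k,\ \Vert\Delta\Vert_F\leq1\},
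  \quad r_k:=1/\mu_k.
\]
By Lemma~\ref{lem:delay}, $r_k$ is the smallest structured stability
radius, with delay allowed, of a subpattern with at most $k$ inputs and $k$
outputs.

The second attack uses no information. The \emph{loop matrix} $L(s)$ is
indexed by the links and has entries $L_{(i,j),(i',j')}:=G_{ji'}$. If
$\Delta$ is supported on $S\subseteq\E$ and $\delta$ lists its entries on
$S$, then Sylvester's determinant identity gives
\begin{equation}\label{eq:loop}
  \det(I-z\Delta G)=\det(I-z\diag(\delta)L_S).
\end{equation}
If $S$ is a perfect matching between inputs $I$ and outputs $J$, then
$\det L_S=\pm\det G_{J,I}$. If $S$ is not a matching, then $L_S$ has two
equal rows or columns. For a square matrix $M$, let
\[
  \beta(M):=\max_{S\neq\emptyset}\frac{|\det M_S|^{1/|S|}}{\sqrt{|S|}} ,
\]
and define
\[
  \beta_*:=\max_{\omega\in\R}\beta(L(\ii\omega)),\quad
  \rdet:=1/\beta_*,\quad \bar r_k:=\min\{\rdet,r_k\}.
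\]

\begin{prop}[Energy of the elementary attacks]\label{prop:attacks}
  For every $\epsilon>\rdet$, a $0$-bit strategy of energy $\epsilon$
  succeeds surely. For every $\epsilon>r_k$, a $2k$-bit strategy of
  energy $\epsilon$ succeeds surely.
\end{prop}
\begin{proof}
  Take $\omega$ and $S$ attaining $\beta_*$, and let $\Delta$ equal
  $\epsilon/\sqrt{|S|}$ on $S$ and zero elsewhere. By~\eqref{eq:loop}, for
  every $\sigma$ the matrix $\Delta^\sigma G(\ii\omega)$ has $|S|$
  eigenvalues whose product has modulus $(\epsilon\beta_*)^{|S|}>1$.
  Hence $g(\Delta^\sigma)>1$. There are finitely many $\sigma$, so
  Lemma~\ref{lem:delay} provides one delay that works for all of them.

  For the second claim, take $\Delta\in\nH_k$ attaining $\mu_k$. The
  adversary observes the polarities of its nonzero rows and columns and
  plays $\epsilon\Delta^\sigma$. The network receives $\epsilon\Delta$,
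  whose loop gain exceeds one.
\end{proof}

\subsection{Moments of determinants and traces}

The next result is the reason why sparse perturbations govern dense ones
under random signs.

\begin{lem}[Sign averages are controlled by sparse points]\label{lem:sparse}
  Let $P$ be a homogeneous polynomial of degree $2d$ on $\R^q$. Suppose
  $|P(x)|\leq K$ whenever $|x|\leq1$ and $x$ has at most $d$ nonzero
  entries. Then, for $|v|\leq1$ and random signs $\xi$,
  \[
    |\Ex P(\xi_1v_1,\dots,\xi_qv_q)|\leq(4\e)^dK .
  \]
\end{lem}
\begin{proof}
  Write $P(x)=\sum_\nu c_\nu x^\nu$. The expectation equals
  $\sum_\alpha c_{2\alpha}v^{2\alpha}$, where $\alpha$ ranges over the
  multi-indices with $\sum_i\alpha_i=d$. Fix such an $\alpha$ and let
  $x_i(\theta):=\sqrt{\alpha_i/d}\,\cos\theta_i$. This vector has norm at
  most one and at most $d$ nonzero entries, so $|P(x(\theta))|\leq K$.

  Consider the Fourier coefficient of $P(x(\theta))$ at frequency
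  $2\alpha$. A monomial $x^\nu$ contributes only if $\nu\geq2\alpha$
  entry-wise, which by homogeneity forces $\nu=2\alpha$. The coefficient
  is therefore $4^{-d}c_{2\alpha}\prod_i(\alpha_i/d)^{\alpha_i}$, and its
  modulus is at most $K$. Since $d^d\leq\e^dd!$ and
  $\alpha_i^{\alpha_i}\geq\alpha_i!$,
  \[
    |c_{2\alpha}|\leq(4\e)^dK\frac{d!}{\prod_i\alpha_i!}.
  \]
  The multinomial theorem now bounds the expectation by
  $(4\e)^dK|v|^{2d}$.
\end{proof}

For a square matrix $X$, define $f_d(X)$ by
$\det(I-zX)=1+\sum_{d\geq1}f_d(X)z^d$.

\begin{prop}[Second moments]\label{prop:moments}
  Let $\Delta\in\nH$ with $\Vert\Delta\Vert_F\leq1$, let $\omega\in\R$, and
  set $X:=\Delta^\sigma G(\ii\omega)$. For all $d\geq1$,
  \[
    \Vert f_d(X)\Vert_2\leq(\sqrt\e\,\beta_*)^d,\qquad
    \Vert\tr X^d\Vert_2\leq d\,(4\e\mu_d)^d .
  \]
\end{prop}
\begin{proof}
  Write $G=G(\ii\omega)$. By the Cauchy--Binet formula,
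  \begin{equation}\label{eq:CB}
    f_d(X)=(-1)^d\!\!\sum_{|I|=|J|=d}\!\!
    \xi_I\eta_J\det\Delta_{I,J}\det G_{J,I},
  \end{equation}
  where the products
  $\xi_I\eta_J:=\prod_{i\in I}\xi_i\prod_{j\in J}\eta_j$ are orthonormal.
  If $\det\Delta_{I,J}\neq0$, then $\E$ contains a perfect matching between
  $I$ and $J$, so $|\det G_{J,I}|\leq(\beta_*\sqrt d)^d$. Moreover,
  $\sum_{I,J}(\det\Delta_{I,J})^2$ is the $d$-th elementary symmetric
  function of the eigenvalues of $\Delta\Delta^\top$, which is at most
  $1/d!$. Thus
  $\Ex|f_d(X)|^2\leq\beta_*^{2d}d^d/d!\leq(\e\beta_*^2)^d$.

  For the trace, consider the functions
  \[
    Q(\Gamma):=|\tr(\Gamma G)^d|^2,\qquad
    \bar Q(\Gamma):=\Ex_\eta Q(\Gamma\diag(\eta)),
  \]
  which are homogeneous polynomials of degree $2d$ on $\nH$. If
  $\Gamma\in\nH_d$ and $\Vert\Gamma\Vert_F\leq1$, then $\Gamma G$ has at
  most $d$ nonzero eigenvalues, so $Q(\Gamma)\leq K:=d^2\mu_d^{2d}$.

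  Next, let $\Gamma\in\nH$ have norm at most one and at most $d$ nonzero
  rows. Write its nonzero columns as $v_ju_j$ with $|u_j|=1$, and let
  $P(x)$ be the value of $Q$ at the matrix with columns $x_ju_j$. This
  matrix has norm $|x|$, and it lies in $\nH_d$ when $x$ has at most $d$
  nonzero entries. Lemma~\ref{lem:sparse} gives
  $\bar Q(\Gamma)\leq(4\e)^dK$.

  Finally, apply Lemma~\ref{lem:sparse} in the same way to $\bar Q$ and
  the rows of $\Delta$. This yields
  $\Ex Q(\Delta^\sigma)=\Ex_\xi\bar Q(\diag(\xi)\Delta)\leq(4\e)^{2d}K$.
\end{proof}

\subsection{Tail bound for the loop gain}

Two obstacles separate Proposition~\ref{prop:moments} from a bound on the
loop gain. The first is the maximum over frequencies, since resonances
can be arbitrarily sharp. We deal with it by sampling according to the
phase of $\chi$. Let
\[
  \Omega_d:=\{\omega\in\R:\chi(\ii\omega)^{8d}\in\R\}.
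\]

\begin{lem}[Frequency grid]\label{lem:grid}
  The set $\Omega_d$ has fewer than $8nd$ points. If $f=P/\chi^d$ for a
  complex polynomial $P$ of degree less than $nd$, then
  $\sup_{\omega\in\R}|f(\ii\omega)|\leq2\max_{\omega\in\Omega_d}|f(\ii\omega)|$.
\end{lem}

The second obstacle is that $r_k$ only controls traces of order at most
$k$, and these alone do not bound a spectral radius. The determinant
supplies what is missing, because it limits the number of large
eigenvalues.

\begin{lem}[Spectral radius from few traces]\label{lem:traces}
  Let $X$ be a complex square matrix of any size and $N\geq1$ an integer.
  If $|\det(I-zX)|\leq\e^N$ for $|z|=1$ and $|\tr X^d|\leq\e^d$ for
  $N<d\leq2N$, then $\rho(X)\leq80\e$.
\end{lem}

Both lemmas are proved in the Appendix. We can now answer question 1).

\begin{thm}[Loop gain under random polarities]\label{thm:tail}
  Let $\Delta\in\nH$ with $\Vert\Delta\Vert_F\leq\epsilon$. For every
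  integer $k\geq2$ and every $t>0$, with probability at least $1-\e^{-t}$,
  \[
    g(\Delta^\sigma)\leq10^5\,\frac{\epsilon}{\bar r_k}
    \Big(1+\frac{t+\ln n}{k}\Big)^{\gamma}.
  \]
\end{thm}
\begin{proof}
  If $\epsilon=0$ or $\beta_*=0$, then all the coefficients in~\eqref{eq:CB}
  vanish and $g(\Delta^\sigma)=0$. Otherwise, let
  $N:=\lfloor k/2\rfloor\geq k/3$ and
  \[
    p:=6\Big(1+\frac{t+\ln n}{k}\Big),\qquad
    Z(s):=\frac{\bar r_k}{60\,p^\gamma\epsilon}\,\Delta^\sigma G(s).
  \]
  Both $f_d(Z)$ and $\tr Z^d$ have degree at most $d$ in the products
  $\xi_i\eta_j$, $(i,j)\in\E$. If $\E$ is a forest, these products are
  themselves random signs. In either case, both are polynomials of degree
  at most $2\gamma d$ in random signs. Lemma~\ref{lem:hyper} and
  Proposition~\ref{prop:moments} give, for each $\omega$,
  \begin{align*}
    \Vert f_d(Z(\ii\omega))\Vert_p&\leq(\sqrt\e/60)^d, && d\geq1,\\
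    \Vert\tr Z(\ii\omega)^d\Vert_p&\leq d\,(4\e/60)^d, && 1\leq d\leq k,
  \end{align*}
  where we have used $\mu_d\leq\mu_k$. Define
  \[
    V:=\sum_{d\geq1}\sup_\omega|f_d(Z(\ii\omega))|
    +\sum_{d=N+1}^{2N}\sup_\omega|\tr Z(\ii\omega)^d| .
  \]
  By~\eqref{eq:charpoly}, each $f_d(Z(s))$ is strictly proper with
  denominator $\chi$. Each $\tr Z(s)^d$ is strictly proper with
  denominator $\chi^d$. We apply Lemma~\ref{lem:grid} with $\Omega_1$ and
  $\Omega_d$, respectively, and bound the $p$-th power of each maximum by
  a sum. Since $p\geq2$,
  \begin{align*}
    \frac{\Vert V\Vert_p}{n^{1/p}}
    &\leq2\sqrt8\,\Big[\sum_{d\geq1}\Big(\frac{\sqrt\e}{60}\Big)^d
      +\sum_{d\geq2}d^{3/2}\Big(\frac{4\e}{60}\Big)^d\Big]\\
    &\leq2\sqrt8\,(0.029+0.137)<1 .
  \end{align*}
  By Markov's inequality,
  $\Pb(V>\e^{N/2})\leq n\e^{-Np/2}\leq\e^{-t}$.

  Suppose $V\leq\e^{N/2}$. As $1+\e^{N/2}\leq\e^N$, the hypotheses of
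  Lemma~\ref{lem:traces} hold for $Z(\ii\omega)$ at every $\omega$.
  Therefore $g(\Delta^\sigma)\leq80\e\cdot60\,p^\gamma\epsilon/\bar r_k$.
  The result follows from $80\e\cdot60\cdot6<10^5$.
\end{proof}

\begin{rem}[Comparison with the literature]
  For one input and one frequency, the spectral radius is the modulus of a
  sum with random signs, whose tail is described in~\cite{MS}.
  Theorem~\ref{thm:tail} treats the spectral radius of an arbitrary
  structured loop. Unlike~\cite{BCG}, it concerns matrices whose entries
  are neither independent nor identically distributed, and it is not
  asymptotic. It requires neither simple eigenvalues nor small energy,
  in contrast with the local analysis in~\cite{LMC}.
\end{rem}

\section{Measuring network resilience: the value of
  information}\label{sec:main}

We turn to questions 2) and 3). We first characterize $R(b)$ and then
discuss its computation.

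\subsection{Resilience as a function of information}

The following is our main result.

\begin{thm}[Characterization of resilience]\label{thm:main}
  For every Hurwitz $A$, all $B$, $C$, $\E$, every $b\geq0$, and every
  integer $k\geq2$,
  \begin{equation}\label{eq:lower}
    R^0(b)\geq R(b)\geq10^{-6}\,\bar r_k
    \Big(1+\frac{b+\ln n}{k}\Big)^{-\gamma}.
  \end{equation}
  Moreover, if $b\geq\max\{4,\ln n\}$ and $k=\lfloor b/2\rfloor$, then
  \begin{equation}\label{eq:main}
    10^{-7}\min\{\rdet,r_k\}\leq R(b)\leq\min\{\rdet,r_k\}.
  \end{equation}
\end{thm}
\begin{proof}
  Consider a $b$-bit strategy whose energy $\epsilon$ is below the
  right-hand side of~\eqref{eq:lower}, and let $t:=6(b+1)$. Since $k\geq2$,
  \[
    1+\frac{t+\ln n}{k}\leq6\Big(1+\frac{b+\ln n}{k}\Big),
  \]
  so the bound in Theorem~\ref{thm:tail} is less than one. By
  Lemma~\ref{lem:delay}, success implies the event
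  $g(\Delta(Y)^\sigma)\geq1$. Let $P_1$ be the probability of this event
  under the joint law of $(\sigma,Y)$, and $P_0$ its probability under the
  product of the marginals. Applying Theorem~\ref{thm:tail} for each value
  of $Y$ gives $P_0\leq\e^{-t}$.

  Mutual information is the relative entropy between these two laws. The
  data processing inequality~\cite{CT} therefore gives
  \[
    b\ln2\geq P_1\ln\frac{P_1}{P_0}+(1-P_1)\ln\frac{1-P_1}{1-P_0}
    \geq P_1t-\ln2 .
  \]
  Hence $P_1\leq(\ln2)/6<1/8$, which proves~\eqref{eq:lower}.

  Under the hypotheses of~\eqref{eq:main}, we have $k\geq2$ and
  $k\geq b/3$, so $1+(b+\ln n)/k\leq7$. This gives the lower bound. The
  upper bound is Proposition~\ref{prop:attacks}.
\end{proof}

The theorem limits how fast resilience can decay as information leaks.

\begin{cor}[Diminishing returns]\label{cor:returns}
  For all $b\geq0$,
  \[
    \frac{\rdet}{3\cdot10^6\,(1+b+\ln n)^\gamma}\leq R(b)\leq\rdet .
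  \]
  If $b'\geq b\geq\max\{4,\ln n\}$, then
  $R(b')\geq10^{-7}(b/b')^\gamma R(b)$.
\end{cor}
\begin{proof}
  Let $\Delta\in\nH_2$ have norm at most one. The entries of $\Delta$ have
  absolute sum at most $2$, and it has at most one nonzero $2\times2$
  minor, of modulus at most $1/2$. By~\eqref{eq:CB},
  $X=\Delta G(\ii\omega)$ satisfies $|f_1(X)|\leq2\beta_*$,
  $|f_2(X)|\leq\beta_*^2$, and $f_d(X)=0$ for $d>2$. Hence
  $\mu_2\leq(1+\sqrt2)\beta_*$ and $\bar r_2\geq\rdet/3$. The first claim
  follows from~\eqref{eq:lower} with $k=2$ and
  Proposition~\ref{prop:attacks}.

  For the second, apply~\eqref{eq:lower} to $b'$ with
  $k=\lfloor b/2\rfloor$, and use $\bar r_k\geq R(b)$ and
  $1+(b'+\ln n)/k\leq7b'/b$.
\end{proof}

\subsection{Feedback cycles and positive networks}

The definition of $\rdet$ involves exponentially many determinants. To
compute it, and to remove the delay for positive networks, we compare
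determinants with cycles. A \emph{cycle} of a square matrix $M$ is a
sequence of distinct indices $a_1,\dots,a_\ell$, with $\ell\geq1$. Its
\emph{segments} are the sets $\{a_i,\dots,a_j\}$, $1\leq i\leq j\leq\ell$.
Define
\[
  \kappa(M):=\max_{\text{cycles}}
  \frac{|M_{a_1a_2}M_{a_2a_3}\cdots M_{a_\ell a_1}|^{1/\ell}}{\sqrt\ell}.
\]

\begin{lem}[Determinants and cycles]\label{lem:cycles}
  Every complex square matrix $M$ satisfies
  $\kappa(M)/100\leq\beta(M)\leq3\kappa(M)$. More precisely, any cycle
  attaining $\kappa(M)$ has a segment $S$ with
  $|\det M_S|^{1/|S|}/\sqrt{|S|}\geq\kappa(M)/100$.
\end{lem}

\begin{lem}[Uninformed real attack]\label{lem:real}
  Let $M\in\R^{\ell\times\ell}$ satisfy $|\det M|=1$ and $|\det M_S|\leq1$
  for all $S$. There is a random diagonal matrix $D$ with entries in
  $[-30,30]$, whose law is invariant under sign changes of its entries, such
  that $\Pb(\det(I-DM)<0)\geq1/8$.
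\end{lem}

The proofs are in the Appendix. The network is \emph{positive} if $B$, $C$,
and the off-diagonal part of $A$ are entry-wise nonnegative.

\begin{thm}[Positive networks without delay]\label{thm:positive}
  For a positive network, $R^0(b)\leq9000\,\rdet$ for all $b\geq0$, and
  $R^0(b)\leq r_k$ for $b\geq2k$. Consequently,
  $R^0(b)\asymp\min\{\rdet,r_{\lfloor b/2\rfloor}\}$ for
  $b\geq\max\{4,\ln n\}$.
\end{thm}
\begin{proof}
  The impulse response is nonnegative, so $|G(\ii\omega)|\leq G(0)$
  entry-wise. Replacing the entries of $\Delta$ by their moduli and $\omega$
  by zero cannot decrease $\rho(\Delta G(\ii\omega))$. By the
  Perron--Frobenius theorem, $\mu_k$ is then an eigenvalue of $\Delta G(0)$
  for some $\Delta\in\nH_k$ of norm at most one. If $\mu_k>0$,
  then~\eqref{eq:charpoly} shows that $A+r_kB\Delta C$ is singular. The
  adversary realizes this perturbation by reading at most $2k$ polarities.

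  Next, suppose $\beta_*>0$ and let $\beta_0:=\beta(L(0))$. By
  Lemma~\ref{lem:cycles},
  $\beta_*\leq3\kappa(L(0))\leq300\beta_0$. Let $S$ attain $\beta_0$, with
  $\ell:=|S|$. Lemma~\ref{lem:real} applies to
  $M=L_S(0)/(\beta_0\sqrt\ell)$. The adversary places the diagonal entries
  of $D/(\beta_0\sqrt\ell)$ on $S$, which takes energy at most
  $30/\beta_0\leq9000\,\rdet$. The polarities do not change the law of this
  perturbation. By~\eqref{eq:charpoly} and~\eqref{eq:loop}, with probability
  at least $1/8$ the perturbed characteristic polynomial is negative at
  $s=0$, and hence has a positive root.

  The last claim follows from these bounds and~\eqref{eq:main}.
\end{proof}

\begin{rem}[Role of delay and saturation]
  The upper bounds can fail for general networks without delay. For
  $G(s)=1/(s^2+2\zeta s+1)$ with small $\zeta>0$, we have
  $\rdet\leq2\zeta$ but $R^0(b)\geq1$. Saturation constraints as
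  in~\cite{LMC} only restrict the adversary, so~\eqref{eq:lower} remains
  valid under them. The upper bounds then require the corresponding
  attacks to be feasible.
\end{rem}

\subsection{Computation of network resilience}

For a nonnegative matrix $W$, let $W^{[1]}:=W$ and
$W^{[\ell+1]}_{aa'}:=\max_cW^{[\ell]}_{ac}W_{ca'}$. Then $W^{[\ell]}_{aa}$ is
the largest product along a closed walk of length $\ell$ through $a$. Such
a walk splits into cycles, one of which has at least its geometric mean
and at most its length. Hence, if $W$ contains the moduli of the entries
of $M\in\C^{m\times m}$,
\begin{equation}\label{eq:maxtimes}
  \kappa(M)=\max_{\ell\leq m}\max_a\,(W^{[\ell]}_{aa})^{1/\ell}/\sqrt\ell ,
\end{equation}
and backtracking yields an optimal cycle. This leads to
Algorithm~\ref{alg:det}.

\begin{algorithm}[h]
  \caption{Computation of the uninformed attack}\label{alg:det}
  \algorithmicrequire $A,B,C,\E$\\
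  \algorithmicensure $\hat r,S$
  \begin{algorithmic}[1]
    \State Find $\Omega_1$, the real roots of
    $\omega\mapsto\operatorname{Im}\chi(\ii\omega)^8$
    \State Compute $\kappa(L(\ii\omega))$ for all $\omega\in\Omega_1$
    by~\eqref{eq:maxtimes}
    \State Select a maximizing $\omega$ and an optimal cycle for it
    \State Select the segment $S$ of this cycle that minimizes
    $\sqrt{|S|}\,|\det L_S(\ii\omega)|^{-1/|S|}$
    \State Set $\hat r$ to be this minimum
  \end{algorithmic}
\end{algorithm}

\begin{thm}[Error bound for Algorithm~\ref{alg:det}]\label{thm:alg}
  After the univariate root finding in Step 1, Algorithm~\ref{alg:det} uses
  a number of arithmetic operations, comparisons, and root extractions
  that is polynomial in $n$ and $m$. Its output satisfies
  $\rdet\leq\hat r\leq600\,\rdet$. Consequently, for all $b\geq0$,
  \[
    R(b)\leq\hat r\leq2\cdot10^9\,(1+b+\ln n)^\gamma R(b).
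  \]
\end{thm}
\begin{proof}
  There are fewer than $8n$ frequencies. Each requires one evaluation of
  $L$ and $O(m^4)$ operations for~\eqref{eq:maxtimes}. Step 4 evaluates
  $O(m^2)$ determinants.

  The bound $\hat r\geq\rdet$ holds by definition.
  By~\eqref{eq:charpoly} and~\eqref{eq:loop}, every $\det L_S(s)$ is strictly
  proper with denominator $\chi$. Lemmas~\ref{lem:grid}
  and~\ref{lem:cycles} give
  \[
    \beta_*\leq2\max_{\omega\in\Omega_1}\beta(L(\ii\omega))
    \leq6\max_{\omega\in\Omega_1}\kappa(L(\ii\omega))\leq600/\hat r .
  \]
  The last claim follows from Corollary~\ref{cor:returns}.
\end{proof}

\begin{rem}[Which links to protect]
  Let $b\geq\max\{4,\ln n\}$ and $k=\lfloor b/2\rfloor$, and fix a target
  energy $\epsilon$. Call a set of links \emph{critical} if it supports
  some $\Delta\in\nH_k$ of energy at most $\epsilon$ with $g(\Delta)\geq1$,
  or if it is a cycle of length $\ell$ whose geometric mean gain in some
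  $L(\ii\omega)$ is at least $\sqrt\ell/\epsilon$. Whether a set is
  critical does not depend on the rest of $\E$. Protecting a link removes
  it from $\E$. By~\eqref{eq:main} and Lemma~\ref{lem:cycles},
  $R(b)\leq100\epsilon$ if some critical set survives, and
  $R(b)\geq10^{-7}\epsilon/3$ if none does. Up to these constants, the
  answer to question 3) is to protect one link in every critical set.
\end{rem}

\section{Examples}\label{sec:examples}

We evaluate the characterization on several networks. They show that both
attacks, the exponent $\gamma$, and the term $\ln n$ are needed.

\subsection{Perturbation to the edges of a single node}

Suppose the adversary drives a single input, as in the first example
of~\cite{LMC}. Every matching has one link, so $\beta_*=\mu_1$. Let
$s_k(\omega)$ be the sum of the $k$ largest values of
$|G_{j1}(\ii\omega)|^2$ over $(1,j)\in\E$, or of all of them if $k>m$.
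For a complex vector $w$, the maximum of $|\delta^\top w|$ over real unit
vectors $\delta$ lies between $|w|/\sqrt2$ and $|w|$. Hence, for
$b\geq\max\{4,\ln n\}$,
\[
  R(b)\asymp\big(\max_\omega s_{\lfloor b/2\rfloor}(\omega)\big)^{-1/2}.
\]
Resilience at each such level of information can thus be read from the
magnitude plots of the network.

\subsection{Ring and hub networks}

Let $A=-I$ and $B=C=I$, and let $\E$ be a directed ring on the $n$ nodes.
The loop gain of $\Delta$ is the geometric mean of the moduli of its $n$
entries. Thus $r_k=\infty$ for $k<n$, while $R(b)=\rdet=\sqrt n$ for all
$b$. Information is worthless here, and the uninformed attack cannot be
dropped from~\eqref{eq:main}.

Next, let $m_1$ input nodes feed a hub that feeds $m_2$ output nodes, with
unit weights and unit decay rates. Then
$G(s)=\mathbf 1\mathbf 1^\top/(s+1)^3$. Allow all links, and take $m_1=1$
(so $\gamma=1/2$) or $m_1=m_2\geq2$ (so $\gamma=1$). We have $\rdet=1$ and
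$r_k=k^{-\gamma}$ for $k\leq m_2$. Since the network is positive,
\[
  R(b)\asymp R^0(b)\asymp b^{-\gamma},\qquad
  \max\{4,\ln n\}\leq b\leq m_2 .
\]
The exponent in Corollary~\ref{cor:returns} is therefore sharp. The
full-information radius is $m_2^{-\gamma}$, so it understates resilience by
a factor of order $(m_2/b)^\gamma$.

\subsection{Network of resonators}

With $m_1,m_2$ as in the hub network and all links allowed, let
\[
  G(s)=\sum_{u,v}vu^\top\frac{2\zeta s}{s^2+2\zeta s+\omega_{uv}^2}.
\]
Here $u\in\{-1,1\}^{m_1}$, $v\in\{-1,1\}^{m_2}$, and the $\omega_{uv}>0$ are
distinct. This has a stable realization with $n=2^{m_1+m_2+1}$ states. As
$\zeta\to0^+$, the resonances separate. The entries of $G(\ii\omega)$ have
modulus at most $1+o(1)$ uniformly in $\omega$, and
$G(\ii\omega_{uv})\to vu^\top$.

Hadamard's inequality gives $\beta_*\leq1+o(1)$. Bounding the spectral
radius by Frobenius norms gives $\mu_k\leq(1+o(1))k^\gamma$. On the other
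hand, for $\Delta=\epsilon\mathbf 1\mathbf 1^\top/\sqrt{m_1m_2}$ and any
$\sigma$, the spectral radius of $\Delta^\sigma G(\ii\omega_{\xi\eta})$ tends
to $\epsilon m_2^\gamma$. Therefore,
\[
  R(0)\leq(1+o(1))\,(k/m_2)^\gamma\,\bar r_k,\qquad m_2\asymp\ln n .
\]
The term $\ln n$ in~\eqref{eq:lower} is thus necessary. Whatever the
polarities, one of the resonators aligns them for the adversary.

\section{Conclusions}\label{sec:conclusions}

We have characterized, up to a universal constant, the resilience of a
stable linear network against an energy-bounded adversary that has
$b\geq\max\{4,\ln n\}$ bits of information about its polarities and may
use a common delay. A fully informed attack on at most $b$ inputs and
outputs, or an attack that uses no information, is always nearly optimal.
For positive networks the delay can be dispensed with. The constants are
too large for numerical certification of small networks, and reducing
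them is a natural next step. Matching bounds under saturation
constraints, for general networks without delay, and under ignorance of
the magnitudes of the weights remain open.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
  Let $g(\Delta)<1$. By~\eqref{eq:charpoly}, $A+zB\Delta C$ has no
  eigenvalue on the imaginary axis for $|z|\leq1$, so it is Hurwitz by
  continuity from $z=0$. A characteristic root $s$ with $\re s\geq0$ would
  be an eigenvalue of this matrix for $z=\e^{-s\tau}$, which is impossible.

  Now let $\Delta G(\ii\omega)$ have an eigenvalue $\lambda$ with
  $|\lambda|>1$, and suppose $(\Delta,\tau_l)$ is not destabilizing for
  some $\tau_l\to\infty$. We may assume $\e^{-\ii\omega\tau_l}\to z_0$. The
  functions
  \[
    w\mapsto\det\big(I-\e^{-\ii\omega\tau_l-w}\Delta G(\ii\omega+w/\tau_l)\big)
  \]
  have no zeros in $\re w>0$. They converge there, locally uniformly, to
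  $\det(I-z_0\e^{-w}\Delta G(\ii\omega))$. The limit tends to one as
  $\re w\to\infty$ and vanishes where $\e^w=z_0\lambda$. This contradicts
  Hurwitz's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
  Let $\phi(\omega)$ be the continuous argument of $\chi(\ii\omega)^d$ with
  $\phi(0)=0$. Summing over the eigenvalues of $A$, we have
  $\phi'(\omega)=d\sum_\lambda|\re\lambda|/|\ii\omega-\lambda|^2$. Hence
  $\phi$ increases from $-nd\pi/2$ to $nd\pi/2$. The set $\Omega_d$ consists
  of the $8nd-1$ points where $\phi$ is a multiple of $\pi/8$.

  Let $K:=\sup_\omega|f(\ii\omega)|$. By Lemma~\ref{lem:bernstein},
  $f(\ii\omega)$ is $2K$-Lipschitz as a function of $\phi$. It vanishes at
  both ends of the range of $\phi$. Every value of $\phi$ is within $\pi/16$
  of a grid point or an end. Thus
  $K\leq\max_{\omega\in\Omega_d}|f(\ii\omega)|+\pi K/8$, and $\pi/8<1/2$.
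\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:traces}]
  Let $u(\theta):=\ln|\det(I-\e^{\ii\theta}X)|\leq N$, with Fourier
  coefficients $\hat u(d)$. All sums below run over the eigenvalues of $X$.
  By Jensen's formula,
  \begin{equation}\label{eq:jensen}
    0\leq\hat u(0)=\sum_{|\lambda|>1}\ln|\lambda|\leq N .
  \end{equation}
  Hence at most $N$ eigenvalues have modulus above $\e$. Also, the mean of
  $|u|=2\max\{u,0\}-u$ is at most $2N$, so $|\hat u(d)|\leq2N$.

  For $|\lambda|>1$, we have
  $|1-\lambda\e^{\ii\theta}|=|\lambda|\,|1-\bar\lambda^{-1}\e^{\ii\theta}|$.
  Expanding the logarithms gives, for $d\geq1$,
  \[
    -2d\,\hat u(d)=\sum_{|\lambda|\leq1}\lambda^d
    +\sum_{|\lambda|>1}\bar\lambda^{-d}.
  \]
  Therefore,
  \begin{multline*}
    \sum_{|\lambda|>\e}\lambda^d=\tr X^d+2d\,\hat u(d)\\
    -\sum_{1<|\lambda|\leq\e}(\lambda^d-\bar\lambda^{-d})
    +\sum_{|\lambda|>\e}\bar\lambda^{-d}.
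  \end{multline*}
  For $1<|\lambda|\leq\e$, convexity gives
  $|\lambda^d-\bar\lambda^{-d}|=2\sinh(d\ln|\lambda|)\leq\e^d\ln|\lambda|$.
  For $|\lambda|>\e$, we have $|\lambda|^{-d}\leq\e^d\ln|\lambda|$ as well.
  By~\eqref{eq:jensen}, for $N<d\leq2N$,
  \[
    \Big|\sum_{|\lambda|>\e}\lambda^d\Big|\leq(N+1)\e^d+4dN
    \leq d\e^d+4d(d-1)\leq5^d .
  \]
  If $\rho(X)>\e$, apply Lemma~\ref{lem:turan} to the eigenvalues of modulus
  above $\e$, padded with zeros. For some $d\in(N,2N]$ we obtain
  $(\rho(X)/(16\e))^d\leq5^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
  Diagonal similarities preserve principal minors and cycle products, and
  we use them freely.

  \emph{Upper bound.} Since $\kappa(M_S)\leq\kappa(M)$, it suffices to bound
  $\det M$ for $M\in\C^{\ell\times\ell}$. By continuity, we may assume that
  all $W_{ij}:=|M_{ij}|$ are positive. Let $x>0$ be a Perron vector of
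  $[W_{ij}^2]$. After the similarity $M_{ij}\mapsto M_{ij}\sqrt{x_j/x_i}$,
  all rows of $M$ have the same norm, say $a\sqrt\ell$. By Hadamard's
  inequality, $|\det M|^{1/\ell}/\sqrt\ell\leq a$. We show that
  $a\leq3\kappa$, where $\kappa:=\kappa(M)$.

  We apply complex interpolation to Carleman's regularized determinant.
  For $w\in\C$, let $T(w):=[W_{ij}^{1+w}/(a\ell)]$ and write
  \[
    \det(I-zT(w))\,\e^{z\tr T(w)}=1+\sum_{d\geq2}h_d(w)z^d .
  \]
  If $\re w=0$, then $\Vert T(w)\Vert_F=1$, so the squared moduli of its
  eigenvalues sum to at most one. As $|(1-y)\e^y|\leq\e^{|y|^2/2}$ for
  $y\in\C$, the left-hand side has modulus at most $\e^{|z|^2/2}$. Cauchy's
  estimate at radius $\sqrt d$ gives $|h_d(w)|\leq(\e/d)^{d/2}$ on this line.

  Expanding the determinant and the exponential shows that $h_d$ is a finite
  linear combination of functions $\Pi^w$. Each $\Pi$ is a product of cycle
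  products of $W$ of total length $d$, so $\Pi\leq(\kappa\sqrt d)^d$. Thus
  $h_d(w)(\kappa\sqrt d)^{-dw}$ is bounded and analytic on $\re w\geq0$. The
  Phragm\'en--Lindel\"of principle gives $|h_d(1)|\leq(\sqrt\e\,\kappa)^d$.

  All rows of $T(1)$ sum to $a$, so the series vanishes at $w=1$, $z=1/a$.
  Hence $\sum_{d\geq2}(\sqrt\e\,\kappa/a)^d\geq1$. This forces
  $\sqrt\e\,\kappa/a\geq0.6$, and so $a\leq3\kappa$.

  \emph{Lower bound.} Assume $\kappa(M)>0$. Restrict $M$ to an optimal cycle,
  labeled $1,\dots,\ell$, and divide by its geometric mean
  $\kappa(M)\sqrt\ell$. After a diagonal similarity,
  $|M_{i,i+1}|=|M_{\ell1}|=1$. Every cycle of the restricted matrix has length
  at most $\ell$, so by optimality its product has modulus at most one. Any
  entry can be completed to a cycle by an arc of the optimal one, so all
  $|M_{ij}|\leq1$. It suffices to find a segment $S$ with
  $|\det M_S|\geq100^{-|S|}$. Suppose there is none.

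  Let $U_{ij}:=5^{i-j+1}M_{ij}$. Then $|U_{i,i+1}|=1$,
  $|U_{ij}|\leq5^{-(j-i-1)}$ for $j>i$, and $|\det U_S|\leq20^{-|S|}$ for all
  segments $S$. We claim that
  \begin{equation}\label{eq:decay}
    |U_{ij}|\leq5^{-(i-j+1)}\qquad\text{for all }i\geq j .
  \end{equation}
  This contradicts $|U_{\ell1}|=5^\ell$ and finishes the proof.

  We prove~\eqref{eq:decay} by induction on $d=i-j+1$. The case $d=1$ is the
  bound on segments of size one. For $d\geq2$, relabel the segment from $j$ to
  $i$ as $1,\dots,d$, so that we must bound $U_{d1}$. For $1\leq l<d$, let
  $H_l$ be the submatrix of $U$ with rows $l,\dots,d-1$ and columns
  $l+1,\dots,d$. Its diagonal entries have modulus one. By the induction
  hypothesis, the other moduli in each row sum to at most
  $2\sum_{c\geq1}5^{-c}=1/2$. Hence $|\det H_l|\geq2^{-(d-l)}$, and each row
  of $H_l^{-1}$ has absolute sum at most $2$.

  Let $y^{(d)}$ be row $d$ of $U$. For $l<d$, let $y^{(l)}$ be row $d$ minus
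  the unique combination of rows $l,\dots,d-1$ that cancels it in columns
  $l+1,\dots,d$. With $\det H_d:=1$, the entry $c_l:=y^{(l)}_l$ satisfies
  \[
    |c_l|=\frac{|\det U_{\{l,\dots,d\}}|}{|\det H_l|}
    \leq\tfrac12\,10^{-(d-l+1)} .
  \]
  For $l\geq2$, the difference $y^{(l)}-y^{(l-1)}$ is a combination of rows
  $l-1,\dots,d-1$ that equals $(c_l,0,\dots,0)$ in columns $l,\dots,d$. Its
  coefficients are $c_l$ times the first row of $H_{l-1}^{-1}$. By the
  induction hypothesis, its entry in column $1$ has modulus at most
  $2|c_l|5^{-(l-1)}$. Summing over $l$ and using $y^{(1)}_1=c_1$,
  \[
    |U_{d1}|\leq\sum_{l=1}^d10^{-(d-l+1)}5^{-(l-1)}
    =5^{-d}\sum_{c=1}^d2^{-c}\leq5^{-d},
  \]
  which establishes~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
  Let $u_1,\dots,u_\ell$ be independent and uniform on $[-1,1]$. For
  $0\leq i\leq\ell$, define
  \begin{align*}
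    D_i&:=\diag(30u_1,\dots,30u_i,u_{i+1},\dots,u_\ell),\\
    \Phi_i&:=\Ex\ln|\det(I-D_iM)|,
  \end{align*}
  and $P_i:=\Pb(\det(I-D_iM)<0)$. Expanding in principal minors gives
  $\Phi_0\leq\ell\ln2$. Among intervals of a given length, the centered one
  minimizes the integral of $\ln|\cdot|$. Hence
  $\Ex\ln|a+cu_1|\geq\ln|c|-1$ for all real $a,c$. The determinant is affine
  in each variable, so applying this bound to one variable at a time gives
  $\Phi_i\geq i\ln30-\ell$. In particular, all $\Phi_i$ are finite and
  \begin{equation}\label{eq:growth}
    \Phi_\ell-\Phi_0\geq\ell(\ln15-1).
  \end{equation}

  Let $\varphi(x):=\Ex\ln|1+xu_1|$ for $x\geq0$. Direct integration gives,
  for $x\neq0,1$,
  \[
    x\varphi'(x)=1-\frac1{2x}\ln\Big|\frac{1+x}{1-x}\Big| .
  \]
  This is nonpositive for $x<1$ and at most $1-x^{-2}$ for $x>1$. Thus
  $x\varphi'(x)\leq2\psi(x)$, where $\psi(x):=\max\{0,1-1/x\}$ is
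  nondecreasing. It follows that
  \[
    \varphi(30x)-\varphi(x)\leq2\psi(30x)\ln30 .
  \]

  Fix $i\geq1$ and condition on all variables except $u_i$. The determinants
  defining $\Phi_{i-1}$ and $\Phi_i$ are $a+cu_i$ and $a+30cu_i$. Here $a$ is
  a polynomial in the other variables with constant term one, so $a\neq0$
  almost surely. With $x:=|c/a|$, the conditional increment is
  $\varphi(30x)-\varphi(x)$. The conditional probability that $a+30cu_i<0$ is
  at least $\psi(30x)/2$, whatever the sign of $a$. Therefore
  $\Phi_i-\Phi_{i-1}\leq4P_i\ln30$, and~\eqref{eq:growth} gives
  \[
    \frac1\ell\sum_{i=1}^\ell P_i\geq\frac{\ln15-1}{4\ln30}>\frac18 .
  \]
  Take $D:=D_i$, with $i$ uniform on $\{1,\dots,\ell\}$ and independent of
  the $u_j$.
\end{proof}

\end{document}
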